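\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Err}{\mathcal E}
\newcommand{\act}{\mathsf a}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\HK}{\mathrm{HK}}
\newcommand{\SFR}{\mathrm{SFR}}
\newcommand{\SOT}{\mathrm{SOT}}
\newcommand{\USOT}{\mathrm{USOT}}

\title{Sharp Bounds for the Synchronized Fisher-Rao Problem\\
and the Accuracy of the Hellinger-Kantorovich Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
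\maketitle

\begin{abstract}
Synchronized optimal transport minimizes a weighted sum of the actions of a curve of measures and of its image under a Markov kernel. Cang, Wang, Wei and Zhao bounded the optimal value by single-space distances, approximated it by a time quadrature, and asked for error estimates beyond first order. We study how far these results can be improved. In the pure reaction (Fisher-Rao) case we find the best possible upper bound in terms of the weights and the two single-space distances. In the same case we determine the order of the worst relative error that the quadrature makes in the optimal value, over all kernels, weights and endpoint densities. With $N$ steps it is $N^{-1}$ on the uniform partition, $N^{-2}\log N$ on the Chebyshev partition, and $N^{-2}$ on a more strongly graded partition, and no partition has a better order. For Gaussian endpoints and a coordinate projection, the order on uniform partitions can be arbitrarily close to one. With transport, we give a smooth kernel for which the balanced quadrature error exceeds any prescribed rate on all partitions, and analytic positive kernels for which the unbalanced quadrature misses the optimal value by an arbitrarily large factor, however fine the partition.
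\end{abstract}

\section{Introduction}

Dynamical optimal transport interpolates between two distributions by a curve of least action \cite{BB}. Adding a reaction term leads to the Wasserstein-Fisher-Rao or Hellinger-Kantorovich (HK) distance \cite{CPSV,LMS}, whose pure reaction limit is the Fisher-Rao (FR) distance. If a system is seen in several spaces, a curve that is short in one of them may be long in another. Synchronized optimal transport therefore minimizes $c_1$ times the action of a curve in a primary space $X$ plus $c_2$ times the action of its image in a secondary space $Y$, where $c_1+c_2=1$. It was introduced by Cang and Zhao \cite{CZ} and extended to varying mass by Cang, Wang, Wei and Zhao \cite{CWWZ}.

When the spaces are linked by a Markov kernel, the problem is nonlocal, and \cite{CWWZ} offers two ways to estimate its value. The first is comparison with the single-space distances between the endpoints. For pure reaction, Theorem 5.2 there states that the synchronized cost $\SFR^2$ satisfies
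\begin{equation}\label{eq:old}
c_1\FR_X^2+c_2\FR_Y^2\le \SFR^2\le \FR_X^2 .
\end{equation}
Each inequality can be an equality, but the two sides can differ by the factor $1/c_1$. The second is the HK quadrature, which replaces the secondary action by a sum of squared distances along a partition of the time interval. Lemma 3.7 of \cite{CWWZ} gives convergence along a fixed curve, and the last section of that paper asks whether more regularity yields errors smaller than $O(\Delta t)$.

Related estimates are known in a single space. Sharon and Kuhnle \cite{SK} proved that a straight segment in the probability simplex is longer than the Fisher-Rao geodesic by at most the sharp factor $\pi/(2\sqrt2)$. The number $\pi^2/8$ below is the square of their constant and comes from the same segment. Rumpf and Wirth \cite{RW} analyzed time-discrete geodesics for smooth metrics. For space-time discretizations of dynamical transport with rough data, Lavenant \cite{Lav} proved convergence, and Ishida and Lavenant \cite{IL} obtained order $1/2$ for a dual scheme. Chebyshev time grids have been observed numerically to restore second order for Schr\"odinger bridges \cite{ADMM}. We know of no error rate for the optimal value of a synchronized problem.

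In this work we settle both questions for pure reaction, the second one up to constant factors. Write the left side of \eqref{eq:old} as $\kappa^2\FR_X^2$. We prove that
\begin{equation}\label{eq:new}
\SFR^2\le\Big(1-\cos\frac{\pi\kappa}{2}\Big)\FR_X^2,
\end{equation}
and that equality occurs for all weights and every possible $\kappa$ (Theorem \ref{thm:range}). We then show that the worst relative error of the quadrature in the optimal value, over all kernels, weights and endpoint densities, is comparable to
\[
\sum_i\frac{\Delta t_i^3}{\min(t_{i+1},1-t_i)^2}.
\]
The lower bound holds for every partition, and the upper bound holds when the step sizes are comparable to a concave function of time (Theorem \ref{thm:rate}). So uniform partitions are of first order, and Gaussian data come arbitrarily close to this order (Theorem \ref{thm:gauss}). In contrast, the nodes $t_i=i/N-\sin(2\pi i/N)/(2\pi)$ give the optimal second order with no regularity assumption. Finally, two examples show that these uniform estimates do not extend to problems with transport (Theorems \ref{thm:slow} and \ref{thm:wrong}).

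\section{Notations and Background of Synchronized Optimal Transport}

\subsection{Useful Notations}

In the pure reaction case, $X$ and $Y$ are $\sigma$-finite measure spaces, and measures are identified with nonnegative integrable densities. A \emph{Markov operator} $\T:L^1(X)\to L^1(Y)$ is a positive linear map that preserves integrals. Examples are taking a marginal, and the operator $\T\rho(y)=\int_X\rho(x)k(x,y)\,dx$ of a Markov kernel $k$. The weights satisfy $c_1,c_2>0$ and $c_1+c_2=1$.

For an absolutely continuous function $f\ge0$ on an interval, let $\act[f]=\int \dot f^2/f\,dt$, the integrand being zero where $f=0$. A curve $\rho$ is \emph{admissible} if it is nonnegative and belongs to $W^{1,1}([0,1];L^1(X))$. Its reaction action and the FR distance are
\[
A[\rho]=\int_X\act[\rho_\cdot(x)]\,dx,\qquad
\FR^2(\mu,\nu)=4\int_X(\sqrt\mu-\sqrt\nu)^2dx .
\]
The latter is the minimum of $A$ over curves from $\mu$ to $\nu$ \cite{CPSV}. By the Cauchy-Schwarz inequality, neither quantity increases under a Markov operator. For endpoints $\bar\rho_0,\bar\rho_1$ we write $\FR_X=\FR(\bar\rho_0,\bar\rho_1)$ and $\FR_Y=\FR(\T\bar\rho_0,\T\bar\rho_1)$.

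A partition $\Pi=\{0=t_0<\dots<t_N=1\}$ has steps $[t_i,t_{i+1}]$ of length $\Delta t_i$, and $|\Pi|=\max_i\Delta t_i$. We write $a\asymp b$ if $a/b$ lies between two positive constants independent of $N$ and $i$.

\subsection{Review of the Synchronized Problems}

Let $X,Y$ be open convex subsets of Euclidean spaces. The Kantorovich form of unbalanced synchronized transport \cite[Section 3.2]{CWWZ} is
\begin{equation}\label{eq:usot}
\USOT=\inf\int_0^1\Big(c_1\int_X(\alpha|u|^2+\beta g^2)\rho\,dx+c_2\int_Y(\alpha|v|^2+\beta h^2)\xi\,dy\Big)dt,
\end{equation}
subject to $\rho_{0,1}=\bar\rho_{0,1}$ and
\begin{equation}\label{eq:constraints}
\partial_t\rho+\alpha\nabla\cdot(\rho u)=\beta\rho g,\quad
\partial_t\xi+\alpha\nabla\cdot(\xi v)=\beta\xi h,\quad
\xi=\T\rho,\quad \xi h=\T(\rho g).
\end{equation}
Both equations carry no-flux conditions, so they may be tested against functions that are smooth up to the boundary. The approximate problem \cite[Definition 3.9]{CWWZ} is
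\begin{equation}\label{eq:approx}
\USOT_\Pi=\inf\Big\{c_1\int_0^1\!\!\int_X(\alpha|u|^2+\beta g^2)\rho\,dx\,dt+c_2\sum_{i=0}^{N-1}\frac{\HK^2(\T\rho_{t_i},\T\rho_{t_{i+1}})}{\Delta t_i}\Big\},
\end{equation}
subject to the endpoint conditions and the first equation in \eqref{eq:constraints}. Here $\HK^2$ is the least single-space action with parameters $\alpha,\beta$. For $(\alpha,\beta)=(1,0)$ it is the squared Wasserstein distance $W_2^2$, and we denote the two values by $\SOT$ and $\SOT_\Pi$ \cite{CZ}.

For $(\alpha,\beta)=(0,1)$ both problems make sense for any Markov operator. After minimizing the primary action between consecutive nodes, they become
\begin{equation}\label{eq:sfr}
\SFR^2=\inf_{\rho}\big\{c_1A[\rho]+c_2A[\T\rho]\big\},\qquad
\SFR_\Pi^2=\inf_{(\rho^i)}\sum_{i=0}^{N-1}\frac{D^2(\rho^i,\rho^{i+1})}{\Delta t_i}.
\end{equation}
The infima run over admissible curves, respectively sequences of densities, from $\bar\rho_0$ to $\bar\rho_1$, and
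\[
D^2(\mu,\nu)=c_1\FR^2(\mu,\nu)+c_2\FR^2(\T\mu,\T\nu).
\]
The triangle inequality for $D$ and sampling at the nodes give $D^2(\bar\rho_0,\bar\rho_1)\le\SFR_\Pi^2\le\SFR^2$. The lower bound in \eqref{eq:old} is thus the quadrature with one step.

\begin{remark}
Our pure reaction results cover any number of spaces. Given operators $\T^{(j)}$ with weights $c_j$, $j\ge2$, let $Y$ be the disjoint union of the secondary spaces and $\T=\bigoplus_j\frac{c_j}{1-c_1}\T^{(j)}$. This gives the same costs, because $A$ and $\FR^2$ are homogeneous of degree one.

Examples on finite sets are also examples on intervals. Replace each state by a unit cell on which the kernel and the endpoints are constant. Averaging $\rho$ over the cells preserves $\T\rho$ and does not increase $A$ or $\FR$, so the values \eqref{eq:sfr} are unchanged.
\end{remark}

Our examples use the cone structure of Hellinger-type metrics, which is well known \cite{BM,LM}. For an admissible curve $\eta$ of probability densities, define its speed $v_t$ by
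\[
v_t^2=c_1\int_X\frac{(\partial_t\eta)^2}{\eta}\,dx+c_2\int_Y\frac{(\partial_t\T\eta)^2}{\T\eta}\,dy,
\]
and its length by $\int_0^1v_t\,dt$.

\begin{lemma}\label{lem:cone}
Let $\eta^*$ be a shortest curve of probability densities between its endpoints, with constant speed and length $2\psi\in(0,\pi]$. Let $\bar\rho_0=m_0\eta^*_0$ and $\bar\rho_1=m_1\eta^*_1$ with $m_0,m_1>0$. Then
\[
\SFR^2=4\big(m_0+m_1-2\sqrt{m_0m_1}\cos\psi\big),
\]
and an optimal curve is $\rho_t=|\zeta_t|^2\eta^*_{(\arg\zeta_t)/\psi}$, where $\zeta_t=(1-t)\sqrt{m_0}+t\sqrt{m_1}\exp(\mathrm i\psi)$.
\end{lemma}

\begin{proof}
Let $\rho$ be a competitor of finite action with mass $m(t)$. If $m$ vanishes somewhere, the action is at least $\act[m]\ge4(\sqrt{m_0}+\sqrt{m_1})^2$. Otherwise write $\rho=m\eta$. The cross terms integrate to zero, so the action is $\int_0^1(\dot m^2/m+mv^2)\,dt$. The length $\ell$ of $\eta$ is at least $2\psi$. Hence the action is at least $4\int_0^1|\dot z|^2dt$ for the plane curve $z_t=\sqrt{m(t)}\exp(\mathrm i\psi\ell^{-1}\int_0^tv)$. This is at least $4|\zeta_1-\zeta_0|^2$, and the stated curve gives equality.
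\end{proof}

\begin{example}[Erasure kernels]\label{ex:erasure}
Let $r\in[0,1]$ and $Y=X\sqcup\{*\}$. Let $\T\rho$ equal $r\rho$ on $X$ and have mass $(1-r)\int\rho$ at $*$. Put $\kappa^2=c_1+c_2r$. Then $v_t=2\kappa\|\partial_t\sqrt{\eta_t}\|_{L^2}$, so the shortest curves are those for which $\sqrt\eta$ follows a great circle of the unit sphere of $L^2$. Lemma \ref{lem:cone} applies with $\psi=\kappa\vartheta$, where $\cos\vartheta=\int\sqrt{\eta^*_0\eta^*_1}$.
\end{example}

\section{Pure Reaction Case ($\alpha=0$): The Sharp Upper Bound}

To prove \eqref{eq:new} we construct a curve that depends on the kernel only through the number $\kappa$. The estimate of its action rests on the following scalar inequality.

\begin{lemma}\label{lem:scalar}
Let $0<\kappa<1$, $c_\kappa=\cos(\pi\kappa/2)$, and $W(u)=(1+\cos\kappa u)/(1+c_\kappa)$ on $I=[-\pi/2,\pi/2]$. For $p,q\ge0$ and $0\le m\le\sqrt{pq}$, put
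\begin{equation}\label{eq:G}
G(u)=\frac{p+q}2+\frac{q-p}2\sin u+m\,\big(W(u)-1\big).
\end{equation}
Then
\begin{equation}\label{eq:scalar}
\int_I\frac{G'^2}{G}\,du-m\int_I\frac{W'^2}{W}\,du\le\frac\pi2(\sqrt p-\sqrt q)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The left side is convex in $m$, so it suffices to treat $m=0$ and $m=\sqrt{pq}>0$. For $m=0$ there is equality, by the elementary integral
\[
\int_I\frac{e^2\cos^2u}{1+e\sin u}\,du=\pi\big(1-\sqrt{1-e^2}\big),\qquad |e|\le1 .
\]
In the other case, homogeneity and symmetry allow us to take $m=1$, $p=\exp(-\lambda)$, $q=\exp(\lambda)$ with $\lambda\ge0$. Let $\Theta(\lambda)=\int_IG'^2/G\,du$. Since $G=W$ for $\lambda=0$, the claim is $\Theta(\lambda)-\Theta(0)\le\pi(\cosh\lambda-1)$. We prove that $\Theta'(\lambda)\le\pi\sinh\lambda$.

Put $w=W-1$ and $C=w/\cos u$, an even nonnegative function. We first show that
\begin{equation}\label{eq:C}
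0\le \frac{dC}{du}\le1-C^2\qquad\text{on }[0,\pi/2).
\end{equation}
The function $n=\cos^2u\;dC/du=w'\cos u+w\sin u$ vanishes at $0$ and $\pi/2$, and
\[
n'(u)=\frac{(1-\kappa^2)\cos\kappa u-c_\kappa}{1+c_\kappa}\cos u .
\]
The fraction is decreasing in $u$, so $n$ first increases and then decreases. Thus $n\ge0$. The fraction is also at least $-c_\kappa/(1+c_\kappa)$. Integrating from $u$ to $\pi/2$ and using $1-\sin u\le\cos^2u$ gives $dC/du\le c_\kappa/(1+c_\kappa)$. Finally $C\le C(\frac\pi2-)=\kappa\tan(\pi\kappa/4)$, so $1-C^2\ge1-\tan^2(\pi\kappa/4)=2c_\kappa/(1+c_\kappa)$. This proves \eqref{eq:C}.

Now substitute $\sin u=\tanh r$, regard $C$ as a function of $r\in\R$, and let primes denote $d/dr$. Then $C'$ decays exponentially, and $C'\sinh r=\sin u\;dC/du$. Hence
\begin{equation}\label{eq:C2}
0\le C'\sinh r\le1-C^2\qquad(r\ge0).
\end{equation}
With $s=r+\lambda$ and $H=\cosh s+C$ we have $G=H/\cosh r$ and $\Theta=\int_\R(H'-H\tanh r)^2H^{-1}dr$. Using $\sinh^2s=(\cosh s-C)H+C^2-1$, we expand the integrand as
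\[
\frac{\cosh(\lambda-r)}{\cosh^2r}-\Big(\frac{C}{\cosh^2r}+2C'\tanh r\Big)+\frac{C^2-1+2C'\sinh s+C'^2}{H}.
\]
The first term has integral $\pi\cosh\lambda$, and the second does not depend on $\lambda$. For the third, direct differentiation gives
\[
\frac{\partial}{\partial\lambda}\frac{C^2-1+2C'\sinh s+C'^2}{H}+\frac{d}{dr}\frac{1-C^2}{H}
=C'\,\frac{1-C^2-C'\sinh s}{H^2}.
\]
We integrate over $\R$ and combine $r$ with $-r$. Since $C$ is even, this yields
\[
\frac{d\Theta}{d\lambda}-\pi\sinh\lambda=\int_0^\infty C'(r)\big[\phi_r(r+\lambda)-\phi_r(r-\lambda)\big]dr,\qquad
\phi_r(s)=\frac{1-C(r)^2-C'(r)\sinh s}{(\cosh s+C(r))^2}.
\]
By \eqref{eq:C2}, the numerator of $\phi_r$ at $r-\lambda$ is nonnegative and no smaller than at $r+\lambda$. The denominator at $r-\lambda$ is no larger than at $r+\lambda$. So the bracket is nonpositive, while $C'\ge0$.
\end{proof}

\begin{theorem}\label{thm:range}
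Let $\T$ be a Markov operator, let $\bar\rho_0\ne\bar\rho_1$, and define $\kappa\in[\sqrt{c_1},1]$ by $\kappa^2\FR_X^2=c_1\FR_X^2+c_2\FR_Y^2$. Then
\begin{equation}\label{eq:range}
\kappa^2\le\frac{\SFR^2}{\FR_X^2}\le1-\cos\frac{\pi\kappa}2 .
\end{equation}
For all weights and every $\kappa\in[\sqrt{c_1},1]$, the upper bound and every value strictly between the two bounds are attained by an erasure kernel on two states.
\end{theorem}

\begin{proof}
The lower bound and the case $\kappa=1$ follow from \eqref{eq:old}. Let $\kappa<1$. Map $I$ onto $[0,1]$ by the time change
\[
dt=\frac{du}{Z\,W(u)},\qquad Z=\int_I\frac{du}W=\frac{2}{\kappa}\sin\frac{\pi\kappa}2,
\]
and let $F_t(p,q,m)=G(u)/W(u)$ with $G$ as in \eqref{eq:G}. This is a linear combination of $p,q,m$ with smooth nonnegative coefficients, and $F_0=p$, $F_1=q$. The function $b=-W'/W=\kappa\tan(\kappa u/2)$ satisfies $2b'=\kappa^2+b^2$. Integrating by parts,
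\[
\frac{\act[F]}Z=\int_I\frac{(G'+bG)^2}{G}\,du=\int_I\frac{G'^2}G\,du-\kappa^2\int_IG\,du+2\kappa\tan\frac{\pi\kappa}4\,(p+q).
\]
For $p=q=m=1$ we have $G=W$ and $\act[F]=0$. Subtract $m$ times that instance of the identity, note that $\int_I(G-mW)\,du=\frac\pi2(p+q-2m)$, and apply Lemma \ref{lem:scalar}. For $0\le m\le\sqrt{pq}$ we obtain
\begin{equation}\label{eq:pointwise}
\frac{\act[F]}Z\le\frac\pi2(\sqrt p-\sqrt q)^2+\Big(2\kappa\tan\frac{\pi\kappa}4-\frac{\pi\kappa^2}2\Big)(p+q-2m).
\end{equation}

Take $\rho_t=F_t(\bar\rho_0,\bar\rho_1,\sqrt{\bar\rho_0\bar\rho_1})$. By linearity, $\T\rho_t=F_t(\T\bar\rho_0,\T\bar\rho_1,\T\sqrt{\bar\rho_0\bar\rho_1})$. Applying $\T$ to $2\sqrt{\bar\rho_0\bar\rho_1}\le\lambda\bar\rho_0+\bar\rho_1/\lambda$ for all rational $\lambda>0$ shows that $\T\sqrt{\bar\rho_0\bar\rho_1}\le\sqrt{\T\bar\rho_0\,\T\bar\rho_1}$. So \eqref{eq:pointwise} applies almost everywhere in both spaces. Since $\T$ preserves integrals, $p+q-2m$ has integral $\FR_X^2/4$ in both. Therefore
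\[
c_1A[\rho]+c_2A[\T\rho]\le\frac Z4\Big(\frac{\pi\kappa^2}2+2\kappa\tan\frac{\pi\kappa}4-\frac{\pi\kappa^2}2\Big)\FR_X^2=\Big(1-\cos\frac{\pi\kappa}2\Big)\FR_X^2 .
\]

For sharpness, use Example \ref{ex:erasure} with $r=(\kappa^2-c_1)/c_2$, $\bar\rho_0=(1,0)$ and $\bar\rho_1=(\cos^2\vartheta,\sin^2\vartheta)$. Then $\FR_Y^2=r\FR_X^2$, and
\[
\frac{\SFR^2}{\FR_X^2}=\frac{1-\cos\kappa\vartheta}{1-\cos\vartheta}.
\]
This is continuous on $(0,\pi/2]$, tends to $\kappa^2$ as $\vartheta\to0$, and equals the upper bound at $\vartheta=\pi/2$.
\end{proof}

Since $(1-\cos(\pi\kappa/2))/\kappa^2$ is decreasing, the lower bound in \eqref{eq:old} is always close to the true cost.

\begin{corollary}\label{cor:price}
For every Markov operator and all endpoint densities,
\[
\SFR^2\le\frac{1-\cos(\pi\sqrt{c_1}/2)}{c_1}\,\big(c_1\FR_X^2+c_2\FR_Y^2\big).
\]
The constant is optimal for each $c_1$. It is about $1.112$ for equal weights and increases to $\pi^2/8$ as $c_1\to0$.
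\end{corollary}

\begin{remark}
At $\kappa=1$ the curve in the proof is the FR geodesic. As $\kappa\to0$ it becomes a reparametrization of the straight segment studied in \cite{SK}. The constant $\pi^2/8$ alone needs only that segment and the case $m=0$ of Lemma \ref{lem:scalar}.
\end{remark}

\section{Pure Reaction Case ($\alpha=0$): The Error of the Quadrature}

\subsection{Worst-Case Error of a Partition}

\begin{definition}
For a partition $\Pi$ we set
\[
\Err(\Pi)=\sup\Big(\frac{\SFR^2}{\SFR_\Pi^2}-1\Big),\qquad
S(\Pi)=\sum_{i=0}^{N-1}\frac{\Delta t_i^3}{\min(t_{i+1},1-t_i)^2},
\]
where the supremum is over all spaces, Markov operators, weights and distinct endpoint densities. We call $\Pi$ \emph{$K$-regular} if some concave function $\omega$ on $[0,1]$ satisfies $\Delta t_i\le\omega\le K\Delta t_i$ on $[t_i,t_{i+1}]$ for every $i$.
\end{definition}

To bound $\Err$ from above we must turn a sequence into a curve. Joining its terms by FR geodesics does not commute with $\T$. Linear interpolation commutes with $\T$ but may have infinite action. We therefore average the linear interpolant over time shifts. Smoothing in time is a standard tool for convex actions. What we need is that it brings the action below the discrete action of the sequence.

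\begin{lemma}\label{lem:average}
Let $\sigma>0$ be continuous on $[0,1]$ and affine on each step of $\Pi$. Assume that either
\begin{itemize}
\item[(a)] $\sigma\equiv|\Pi|/2$, or
\item[(b)] $|\sigma'|\le1/3$, and $\sigma\ge5\Delta t_i$ on $[t_i,t_{i+1}]$ for every $i$.
\end{itemize}
Then $\Err(\Pi)\le\sigma(0)+\sigma(1)+\int_0^1\sigma'^2\,dt$.
\end{lemma}

\begin{proof}
For $z\in[-1,1]$ the map $\Psi_z(s)=\int_0^s(1+\sigma'^2)+z\sigma(s)$ is increasing and bi-Lipschitz on $[0,1]$. Its range lies in
\[
J=\Big[-\sigma(0),\ 1+\int_0^1\sigma'^2+\sigma(1)\Big].
\]
Given $p_0,\dots,p_N\ge0$, let $f$ be their piecewise affine interpolant on $\Pi$. Let $f_z=f\circ\Psi_z^{-1}$, extended to $J$ by the constants $p_0$ and $p_N$, and let $F=\frac12\int_{-1}^1f_z\,dz$. Then $F=\sum_iw_i(t)p_i$, with nonnegative Lipschitz coefficients that depend only on $\Pi$ and $\sigma$, and $F$ runs from $p_0$ to $p_N$. We claim that
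\begin{equation}\label{eq:claim}
\act[F]\le\sum_{i=0}^{N-1}\frac{4(\sqrt{p_{i+1}}-\sqrt{p_i})^2}{\Delta t_i}.
\end{equation}
This proves the lemma. Indeed, given a sequence $(\rho^i)$, put $\rho_t=\sum_iw_i(t)\rho^i$ and apply \eqref{eq:claim} to $p_i=\rho^i(x)$ and to $p_i=\T\rho^i(y)$. Rescaling $J$ to $[0,1]$ multiplies the action by $|J|$, so $\SFR^2\le|J|\,\SFR_\Pi^2$.

\emph{Reduction to one step.} Let $P_i(t)$ and $Q_i(t)$ be the integrals of $f_z(t)/2$ and $\dot f_z(t)/2$ over those $z$ for which $t\in\Psi_z((t_i,t_{i+1}))$. Then $F\ge\sum_iP_i$ and $\dot F=\sum_iQ_i$ almost everywhere. By the Cauchy-Schwarz inequality, $\act[F]\le\sum_i\int Q_i^2/P_i\,dt$.

Fix $i$ and write $p_i=m(1-e)$, $p_{i+1}=m(1+e)$. We may assume $m>0$. Let $(r,z)$ be uniformly distributed on $[-1,1]^2$, let $\bar t$ be the midpoint of the step, and put $s=\bar t+r\Delta t_i/2$. Using the value of $\sigma'$ on this step, set
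\[
\mu=1+\sigma'^2,\qquad B=\frac{2\sigma(\bar t)}{\mu\Delta t_i},\qquad b=\frac{\sigma'}\mu,\qquad \tau=r+z(B+br).
\]
Then $\Psi_z(s)=\Psi_0(\bar t)+\mu\Delta t_i\tau/2$. For every bounded function $\chi$, a change of variables gives
\[
\int\chi Q_i\,dt=2me\,\E[\chi(\Psi_z(s))],\qquad
\int\chi P_i\,dt=m\mu\Delta t_i\,\E[\chi(\Psi_z(s))(1+er)(1+bz)].
\]
Consequently, with $U=\E[(1+er)(1+bz)\mid\tau]$,
\[
\int\frac{Q_i^2}{P_i}\,dt=\frac{4me^2}{\mu\Delta t_i}\,\E[1/U].
\]
Since $(\sqrt{p_{i+1}}-\sqrt{p_i})^2=2me^2/(1+\sqrt{1-e^2})$, it remains to show that
\begin{equation}\label{eq:U}
\frac{\E[1/U]}{\mu}\le\frac{2}{1+\sqrt{1-e^2}}=\sum_{j\ge0}\binom{2j}{j}\frac{e^{2j}}{4^j(j+1)} .
\end{equation}
Let $\bar r=\E[r\mid\tau]$. The pair $(r,\tau)$ has density $1/(4(B+br))$ on the set
\begin{equation}\label{eq:fibre}
|r|\le1,\qquad (1+b)r\ge\tau-B,\qquad(1-b)r\le\tau+B .
\end{equation}

\emph{Case (a).} Here $\mu=1$, $b=0$, $B\ge1$ and $U=1+e\bar r$. By \eqref{eq:fibre}, the law of $\bar r$ consists of an atom at zero and the density $(1-|\bar r|)/B$ on $(-1,1)$. Therefore
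\[
\E[1/U]=1+\frac1B\sum_{j\ge1}\frac{e^{2j}}{(2j+1)(j+1)},
\]
and \eqref{eq:U} follows from $\binom{2j}j\ge4^j/(2j+1)$.

\emph{Case (b).} Here $|b|\le1/3$ and $B\ge9$. Write $U=M+bV$ with $M=1+e\bar r$ and $V=\E[z(1+er)\mid\tau]$. We have $|V|\le M$, so $U\ge2M/3$. The conditional Cauchy-Schwarz inequality gives $\E[V^2/M]\le\E[z^2(1+er)]=1/3$. Since $\E U=1$,
\begin{equation}\label{eq:caseb}
\E[1/U]=1+\E\frac{(e\bar r+bV)^2}U\le1+3e^2\,\E\frac{\bar r^2}{1-|\bar r|}+b^2 .
\end{equation}
Given $\tau$, the variable $r$ ranges over an interval of some length $\ell\le2$, and its density varies by a factor at most $14/13$. Thus $\bar r$ is within $\ell/104$ of the midpoint of that interval. If $\ell=2$, then $|\bar r|\le1/52$. If $\ell<2$, exactly one of the last two constraints in \eqref{eq:fibre} is active, so $|\bar r|\le1-51\ell/104$. On these two ranges of $\tau$ we have $|d\tau|=(1\pm b)\,d\ell$, and the density of $\tau$ is at most $3\ell/104$. Hence
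\[
\E\frac{\bar r^2}{1-|\bar r|}\le\frac1{51\cdot52}+\frac6{51}\int_0^2\Big(1-\frac{51\ell}{104}\Big)^2d\ell\le\frac1{2652}+\frac{624}{7803}<\frac1{12}.
\]
Now \eqref{eq:caseb} gives $\E[1/U]\le1+e^2/4+b^2\le\mu(1+e^2/4)$, which implies \eqref{eq:U}.
\end{proof}

For the lower bound we choose a kernel that forces the square root of the secondary density to follow a curve whose curvature at time $t$ is of order $1/t$.

\begin{lemma}\label{lem:spiral}
Every partition satisfies $\Err(\Pi)\ge\frac1{228}\sum_i\Delta t_i^3/t_{i+1}^2$.
\end{lemma}

\begin{proof}
Let $X=\{0,1\}$, $\nu_\theta=(1-\theta,\theta)$, $\bar\rho_0=\nu_0$ and $\bar\rho_1=\nu_1$. Fix $R>0$ and let $Y=(-1,R)$. For small $\varepsilon>0$ take $c_1=\varepsilon^2$ and
\[
k(x,y)=\varepsilon\,\frac{y+x}{\pi\sqrt y}\qquad(0<y<R).
\]
On $(-1,0)$ let $k(x,\cdot)$ be the constant, equal to $1-O(\varepsilon)$, that makes the total mass one. Then $\T\nu_\theta=\varepsilon(y+\theta)/(\pi\sqrt y)$ on $(0,R)$. Every probability density on $X$ is some $\nu_\theta$, so a shortest curve is one along which $\theta$ increases from $0$ to $1$. Its length satisfies
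\[
\pi\ge2\psi\ge\sqrt{c_2\varepsilon}\;\ell_R,\qquad
\ell_R=\int_0^1\Big(\int_0^R\frac{dy}{\pi\sqrt y\,(y+\theta)}\Big)^{1/2}d\theta .
\]
Lemma \ref{lem:cone} gives $\SFR^2\ge(1-o(1))\,\varepsilon\ell_R^2$ as $\varepsilon\to0$. By monotone convergence, $\ell_R\to\int_0^1\theta^{-1/4}d\theta=4/3$ as $R\to\infty$.

In the discrete problem we use the sequence $\nu_{\theta_i}$ with $\theta_i=t_i^{4/3}$. The space $X$ and the interval $(-1,0)$ contribute $O(\varepsilon^2)$. With $Z_t(y)=2\big((y+t^{4/3})/(\pi\sqrt y)\big)^{1/2}$ we get
\[
\SFR_\Pi^2\le\varepsilon\sum_i\frac{\|Z_{t_{i+1}}-Z_{t_i}\|^2_{L^2(0,\infty)}}{\Delta t_i}+O(\varepsilon^2).
\]
Gauss's formula for the arithmetic-geometric mean \cite{Bor} states that, for $a,b>0$,
\[
\int_0^\infty\frac{dy}{\sqrt{y(y+a^2)(y+b^2)}}=\frac{\pi}{\mathrm{AGM}(a,b)} .
\]
Two steps of the defining iteration give $\mathrm{AGM}(a,b)\ge(\frac{a+b}2\sqrt{ab})^{1/2}$. For $s,t\in(t_i,t_{i+1})$ it follows that
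\[
\frac9{16}\langle\dot Z_s,\dot Z_t\rangle=\frac{(st)^{1/3}}{\mathrm{AGM}(s^{2/3},t^{2/3})}\le\Big(\cosh\frac{\log(s/t)}3\Big)^{-1/2}\le1-\frac{(s-t)^2}{38\,t_{i+1}^2}.
\]
The last inequality uses $|\log(s/t)|\ge x:=|s-t|/t_{i+1}$ and $(1+x^2/18)^{-1/2}\le1-x^2/38$ for $0\le x\le1$. Integrating in $s$ and $t$ and summing over $i$ gives
\[
\sum_i\frac{\|Z_{t_{i+1}}-Z_{t_i}\|^2}{\Delta t_i}\le\frac{16}9\Big(1-\frac1{228}\sum_i\frac{\Delta t_i^3}{t_{i+1}^2}\Big).
\]
Let $\varepsilon\to0$ and then $R\to\infty$, and use $1/(1-x)\ge1+x$.
\end{proof}

\begin{theorem}\label{thm:rate}
Every partition with $N$ steps satisfies
\[
\frac1{456\,N^2}\le\frac{S(\Pi)}{456}\le\Err(\Pi)\le|\Pi| .
\]
If $\Pi$ is $K$-regular, then also $\Err(\Pi)\le54K^2S(\Pi)$.
\end{theorem}

\begin{proof}
By time reversal, Lemma \ref{lem:spiral} also holds with $1-t_i$ in place of $t_{i+1}$. Averaging the two estimates gives $\Err\ge S/456$, and $S\ge\sum_i\Delta t_i^3\ge N^{-2}$. Case (a) of Lemma \ref{lem:average} gives $\Err\le|\Pi|$.

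Let $\Pi$ be $K$-regular. Replacing $\omega$ by its interpolant, we may assume that it is affine on each step. Since $\omega$ is concave and positive, its slope on the $i$th step lies between $-\omega(t_i)/(1-t_i)$ and $\omega(t_{i+1})/t_{i+1}$. Hence $\int\omega'^2\le K^2S$. The first and last terms of $S$ are $\Delta t_0$ and $\Delta t_{N-1}$, so $\omega(0)+\omega(1)\le2KS$.

Let $\sigma$ agree with $5\omega$ at a maximum point of $\omega$, and let $\sigma'$ be $5\omega'$ truncated to $[-1/3,1/3]$. Then $\sigma\ge5\omega$, so case (b) of Lemma \ref{lem:average} applies. Since $x-1/3\le3x^2/4$,
\[
\Err(\Pi)\le5\omega(0)+5\omega(1)+\int_0^1\big(|5\omega'|-\tfrac13\big)_+dt+25\int_0^1\omega'^2dt\le(10K+44K^2)S .
\]
As $K\ge1$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:graded}
Fix $\gamma\ge1$, and let $\Pi_N$, $N\ge2$, be partitions with $\Delta t_i\asymp N^{-\gamma}\min(i+1,N-i)^{\gamma-1}$. Then
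\[
\Err(\Pi_N)\asymp
\begin{cases}
N^{-\gamma},&1\le\gamma<2,\\
N^{-2}\log N,&\gamma=2,\\
N^{-2},&\gamma>2.
\end{cases}
\]
This applies to $t_i=i/N$ with $\gamma=1$, to the Chebyshev nodes $t_i=(1-\cos(\pi i/N))/2$ with $\gamma=2$, and to $t_i=i/N-\sin(2\pi i/N)/(2\pi)$ with $\gamma=3$.
\end{corollary}

\begin{proof}
With $j=\min(i+1,N-i)$ we have $\min(t_{i+1},1-t_i)\asymp(j/N)^\gamma$, so $S(\Pi_N)\asymp N^{-\gamma}\sum_{j=1}^Nj^{\gamma-3}$. The concave function $N^{-\gamma}+N^{-1}\min(t,1-t)^{1-1/\gamma}$ is comparable to $\Delta t_i$ on the $i$th step. Thus the partitions are $K$-regular with $K$ independent of $N$.
\end{proof}

\subsection{Fixed Weights and Gaussian Data}

Lemma \ref{lem:spiral} lets $c_1$ tend to zero. The first-order barrier for uniform partitions and the second-order barrier for all partitions are already present at any fixed weights.

\begin{lemma}\label{lem:fixed}
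Consider Example \ref{ex:erasure} with $r=0$, so that $\T\rho$ is the total mass, with angle $\vartheta\in(0,\pi/2]$ and masses $m_0,m_1>0$. Let $\rho$ be the optimal curve of Lemma \ref{lem:cone}, and put
\[
\Gamma=\SFR^2-\sum_i\frac{D^2(\rho_{t_i},\rho_{t_{i+1}})}{\Delta t_i},
\]
so that $0\le\Gamma\le\SFR^2-\SFR^2_\Pi$.
\begin{itemize}
\item[(i)] If $m_0=m_1=1$ and $\vartheta=\pi/2$, then $\Gamma\ge\pi^2c_1c_2/(24N^2)$ for every partition with $N$ steps.
\item[(ii)] If $m_0\le\Delta t_0^2\,m_1$, then $\Gamma\ge c_1c_2\vartheta^4\sqrt{m_0m_1}/(12\pi^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Here $\kappa=\sqrt{c_1}$ and $\psi=\kappa\vartheta$. Let $R_i=|\zeta_{t_i}|$ and $\delta_i=\arg\zeta_{t_{i+1}}-\arg\zeta_{t_i}$. The angle between $\sqrt{\rho_{t_i}}$ and $\sqrt{\rho_{t_{i+1}}}$ in $L^2$ is $\delta_i/\kappa$. Therefore
\begin{align*}
D^2(\rho_{t_i},\rho_{t_{i+1}})&=4(R_{i+1}-R_i)^2+8R_iR_{i+1}\,\kappa^2\big(1-\cos(\delta_i/\kappa)\big),\\
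\Delta t_i^2\,\SFR^2=4|\zeta_{t_{i+1}}-\zeta_{t_i}|^2&=4(R_{i+1}-R_i)^2+8R_iR_{i+1}(1-\cos\delta_i).
\end{align*}
The function $1-\cos\delta-\kappa^2(1-\cos(\delta/\kappa))$ and its derivative vanish at zero. For $0\le\delta\le\kappa\pi/2$ its second derivative is $\cos\delta-\cos(\delta/\kappa)\ge2c_2\delta^2/(\pi^2c_1)$, by the product formula and $\sin x\ge2x/\pi$. Thus
\[
\Gamma\ge\frac{4c_2}{3\pi^2c_1}\sum_i\frac{R_iR_{i+1}\delta_i^4}{\Delta t_i}.
\]
In case (i), $R_i^2\ge1/2$ and $\sum_i\delta_i^4/\Delta t_i\ge(\sum_i\delta_i^2)^2\ge\psi^4/N^2$. In case (ii), the second summand of $\zeta_{t_1}$ is at least as long as the first, so $\delta_0\ge\psi/2$. Also $R_1\ge\Delta t_0\sqrt{m_1}$. The term $i=0$ then gives the claim.
\end{proof}

Taking $m_1=1$ and $m_0=\Delta t_0^2$ gives a relative error at least of order $\Delta t_0$. These data depend on the partition, but a single pair of Gaussian densities contains all small mass ratios in its tails.

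\begin{theorem}\label{thm:gauss}
Fix the weights and a variance $\lambda>3$. Let $X=\R^2$, $Y=\R$, $\T\rho(y)=\int\rho(y,z)\,dz$, and
\[
\bar\rho_0=\mathcal N(0,1)\otimes\mathcal N(0,1),\qquad\bar\rho_1=\mathcal N(0,\lambda)\otimes\mathcal N(1,1).
\]
There is $c>0$ such that the uniform partition with $N\ge2$ steps satisfies
\[
\SFR^2-\SFR_\Pi^2\ge c\,N^{-\frac{\lambda+1}{\lambda-1}}(\log N)^{-1/2}.
\]
The exponent $(\lambda+1)/(\lambda-1)$ is less than two and tends to one as $\lambda\to\infty$.
\end{theorem}

\begin{proof}
Let $p$ and $q$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,\lambda)$. The action and $D^2$ are integrals over $y$ of the same quantities for the problem of Lemma \ref{lem:fixed} on the line $\{y\}\times\R$. There $m_0=p(y)$, $m_1=q(y)$ and $\cos\vartheta=\exp(-1/8)$. The optimal curves on these lines depend continuously on $y$, and together they form an optimal admissible curve on $X$. Sampling it and using Lemma \ref{lem:fixed}(ii), we obtain
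\[
\SFR^2-\SFR_\Pi^2\ge\frac{c_1c_2\vartheta^4}{12\pi^2}\int_{\{p\le q/N^2\}}\sqrt{pq}\,dy .
\]
The region of integration is $\{|y|\ge y_N\}$ with $y_N^2=\frac{4\lambda}{\lambda-1}(\log N+\frac14\log\lambda)$. The integrand is a constant multiple of $\exp(-\frac{\lambda+1}{4\lambda}y^2)$. So the integral is comparable to $y_N^{-1}\exp(-\frac{\lambda+1}{4\lambda}y_N^2)$, which gives the claim.
\end{proof}

\section{Cases with Transport ($\alpha>0$): Failure of Uniform Bounds}

\subsection{Pure Transport Case ($\beta=0$)}

A discrete transport step can jump across a region of very low density, while a continuous curve has to pass through it. This rules out any general rate, even for smooth data.

\begin{theorem}\label{thm:slow}
Fix the weights and a positive sequence $\varepsilon_N\to0$. On $X=Y=(0,1)$ there are a Markov kernel $k\in C^\infty([0,1]^2)$ and probability densities $\bar\rho_0,\bar\rho_1\in C_c^\infty(X)$ such that $\SOT<\infty$ and
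\[
\SOT-\SOT_\Pi\ge\varepsilon_N
\]
for all sufficiently large $N$ and every partition with $N$ steps.
\end{theorem}

\begin{proof}
After enlarging $\varepsilon_N$ we may assume that it is strictly decreasing. Put $w_j=\sqrt{\varepsilon_{j-1}}-\sqrt{\varepsilon_j}$ for $j\ge2$. Choose disjoint open intervals $Y_j\subset Y$, $j\ge1$, and probability densities $a_j,b_j,e_j\in C_c^\infty(Y_j)$. We require that the support of $a_j$ lies strictly to the left of the support of $b_j$, and that $e_j>0$ on the convex hull of these two supports. Let $\Phi_j(y)=\int_0^y(b_j-a_j)$, and define
\[
k(x,\cdot)=m_1e_1+\sum_{j\ge2}m_j\big((1-x)a_j+xb_j+\delta_je_j\big),\qquad
G_j(\theta)=m_j\int_{Y_j}\frac{\Phi_j^2\,dy}{(1-\theta)a_j+\theta b_j+\delta_je_j}.
\]
For $j\ge2$ choose $0<m_j\le w_j/j^2$ so small that the series converges in $C^\infty$ for all $\delta_j\in(0,1]$, that $\sum_{j\ge2}2m_j<1$, and that $G_j(1/2)\le w_j$ when $\delta_j=1$. Between the two supports $\Phi_j=-1$, so $G_j(1/2)\to\infty$ as $\delta_j\to0$. We can therefore choose $\delta_j$ with $G_j(1/2)=w_j$, and then $m_1>0$ so that $k$ is a Markov kernel. On $[1/4,3/4]$ we have $2w_j/3\le G_j\le2w_j$, so $G=\sum_{j\ge2}G_j$ is continuous there.

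Let $\bar\rho_0\in C_c^\infty(0,1/2)$ have mean $1/4$, and let $\bar\rho_1$ be its translate by $1/2$. For a feasible curve with mean $\theta_t$ we have $\dot\theta=\int\rho u\,dx$ and $\xi_t=k(\theta_t,\cdot)$. The secondary continuity equation and the no-flux condition give $\xi v=-\dot\theta\sum_{j\ge2}m_j\Phi_j$. So the action is at least $\int_0^1(c_1+c_2G(\theta))\dot\theta^2dt$, with equality for translations of $\bar\rho_0$. An optimal curve is therefore the translation along which $\theta$ increases from $1/4$ to $3/4$ with $\dot\theta\sqrt{c_1+c_2G(\theta)}$ constant. It has finite action, $\dot\theta$ is bounded, and $\int_0^1\dot\theta^2dt\ge1/4$.

We use this curve in the approximate problem. The mass of $\xi_t$ in each $Y_j$ is constant, so we may transport within each $Y_j$ separately. For $2\le j\le N$, the Benamou-Brenier formula \cite{BB} bounds the squared cost of the $i$th step by $\Delta t_i\int_{t_i}^{t_{i+1}}G_j(\theta)\dot\theta^2dt$. For $j>N$ we move the mass $m_j(\theta_{t_{i+1}}-\theta_{t_i})$ directly from $a_j$ to $b_j$, over a distance at most one. Hence
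\[
\SOT-\SOT_\Pi\ge c_2\sum_{j>N}\Big(\int_0^1G_j(\theta)\dot\theta^2dt-Nm_j\|\dot\theta\|_\infty\Big)\ge c_2\Big(\frac16-\frac{\|\dot\theta\|_\infty}N\Big)\sqrt{\varepsilon_N}.
\]
This exceeds $\varepsilon_N$ for large $N$.
\end{proof}

\subsection{Transport-Reaction Case ($\beta>0$)}

When both mechanisms are present, the approximate problem \eqref{eq:approx} no longer enforces the constraint $\xi h=\T(\rho g)$. It can use transport in $X$ and reaction in $Y$ for the same motion.

\begin{theorem}\label{thm:wrong}
Fix the weights and $\alpha,\beta>0$. For $L\ge2$ let
\[
X=(0,1/L),\qquad Y=(0,L),\qquad k(x,y)=\frac{1+x\cos(\pi y/L)}L .
\]
Let $\bar\rho_0\in C_c^\infty(0,1/(2L))$ be a probability density, and let $\bar\rho_1$ be its translate by $1/(2L)$. There is $a_0>0$, independent of $L$, such that
\[
a_0\le\USOT<\infty,\qquad\sup_\Pi\USOT_\Pi\le\frac1{4L^2}\Big(\frac{c_1}\alpha+\frac{c_2}\beta\Big).
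\]
\end{theorem}

\begin{proof}
The pure reaction geodesic shows that $\USOT\le\FR_X^2/\beta$. In the approximate problem, translate $\bar\rho_0$ at constant speed. The primary action is $1/(4\alpha L^2)$. The secondary curve is $\xi_t=k(\theta_t,\cdot)$ with $\dot\theta=1/(2L)$, and $k\ge1/(2L)$ gives $A[\xi]\le1/(4L^2)$. The bound on $\USOT_\Pi$ follows from $\HK^2\le\FR^2/\beta$.

Now take any solution of \eqref{eq:constraints} with finite action $a$. The function $\varphi(y)=\cos(\pi y/L)$ satisfies $\int k(x,y)\varphi(y)\,dy=x/2$. Testing the secondary equation with $2L\varphi$, and using $\xi=\T\rho$ and $\xi h=\T(\rho g)$, gives
\[
\Big|\frac d{dt}\int_XLx\rho\,dx\Big|=\Big|2L\alpha\int_Y\xi v\varphi'\,dy+\beta\int_XLx\rho g\,dx\Big|\le2\pi\alpha\int_Y\xi|v|\,dy+\beta\int_X\rho|g|\,dx .
\]
The quantity $\int Lx\rho\,dx$ increases by $1/2$ between the endpoints. The common mass $m(t)$ of $\rho_t$ and $\xi_t$ satisfies $\dot m=\beta\int\rho g\,dx$, so $\sqrt m\le1+\frac12\sqrt{\beta a/c_1}$. By the Cauchy-Schwarz inequality,
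\[
\frac12\le\Big(1+\frac12\sqrt{\beta a/c_1}\Big)\Big(2\pi\sqrt{\alpha a/c_2}+\sqrt{\beta a/c_1}\Big).
\]
This bounds $a$ from below independently of $L$.
\end{proof}

\begin{remark}
Theorem \ref{thm:wrong} is consistent with \cite[Lemma 3.7]{CWWZ}, in which $(v,h)$ is optimized freely along a fixed secondary curve. It shows that the lemma does not imply convergence of $\USOT_\Pi$ to $\USOT$. For $\Pi=\{0,1\}$, the value $\USOT_\Pi$ is the lower bound of \cite[Theorem 3.4]{CWWZ}. So Corollary \ref{cor:price} has no analogue for $\alpha,\beta>0$ with a constant independent of the spaces and the kernel.
\end{remark}

\section{Conclusion and Discussion}

For pure reaction, \eqref{eq:range} is the best estimate of the synchronized cost that uses only the weights and the two single-space distances. In the same case, the worst-case order of the quadrature is decided by the placement of the nodes. Smooth endpoints do not guarantee second order on uniform partitions, while a fixed graded partition gives it for all kernels and endpoint densities. With transport, smoothness gives no rate in the balanced problem, and an analytic positive kernel does not guarantee the correct limit in the unbalanced one.

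Several questions remain. The constants in Theorem \ref{thm:rate} have not been optimized. Our proof that Chebyshev nodes lose a logarithm lets $c_1\to0$, and we do not know whether the loss occurs at fixed weights. The kernel of Theorem \ref{thm:slow} is not bounded away from zero, so the theorem leaves room for balanced error estimates under such a bound. Finally, our estimates concern optimal values and discretization in time. Errors in the optimal curves and the effect of a spatial grid need a separate analysis.

\end{document}
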